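# How Close to Its Boundary Is the Volume of a Credal Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume of a credal set has been proposed as a measure of epistemic uncertainty, and criticized because it concentrates near the boundary when the number $d$ of labels is large. We determine the strength of this effect. Every compact set of distributions has at least a fraction $1-(1-\epsilon/r_d)^d$ of its volume within distance $\epsilon$ of its boundary, and the smallest admissible radius satisfies
$$1/r_d=\kappa\sqrt d-1-\pi/2+o(1),\qquad \kappa=4(a/3)^{3/2}=2.752\ldots,$$
where $-a$ is the first zero of the Airy function. Equivalently, we obtain two-term asymptotics for the Cheeger constant of the regular simplex. We also find the optimal rate of concentration in total variation, and the exact worst-case loss of volume of the most robust credal set under Hausdorff perturbations.

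## 1 Introduction

A learner can be uncertain because the data are random or because it does not know the distribution that generates them. These two sources are known as aleatoric and epistemic uncertainty (AU and EU) [Hüllermeier and Waegeman, 2021]. Credal sets, the convex sets of distributions used in imprecise probability [Walley, 1991], can express both. To act on a credal prediction one often needs a single number for its EU, and the volume of the set is a natural candidate.

Sale, Caprio and Hüllermeier [2023] argue that the volume is adequate for two labels and fragile for many. Their main theorem bounds a volume fraction by $1-(1-\epsilon/r)^d$, where $\epsilon$ is the size of a perturbation and $r$ comes from a packing hypothesis. They conclude that the volume concentrates near the boundary, and that small perturbations can change it drastically. The radius $r$ is left implicit, so the theorem does not say how small these perturbations can be. As Section 3 explains, its statement also needs a correction.

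**Contributions.** We prove both conclusions in optimal form, with no packing hypothesis. For concentration near the boundary, we identify the smallest radius $r$ that works for all compact sets and compute $1/r$ up to an additive $o(1)$. We also find the optimal exponential rate for almost the whole range of $\epsilon$ (Theorem 1), and its analogue in total variation (Proposition 1). For Hausdorff perturbations, we compute the minimax loss of volume exactly for every $d$, on a range of $\epsilon$ that does not shrink as $d$ grows (Theorem 2).

**Structure of the paper.** Section 2 fixes the setting and Section 3 reviews earlier work. The results are stated in Section 4 and discussed in Section 5. Appendix A contains the proofs, and Appendix B states the known results they use.

## 2 Credal Sets in Classification

Let the label space have $d\ge2$ elements. We identify its probability measures with the points of the unit simplex $\Delta\subset\mathbb R^d$.

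**Definition 1 (Credal set).** A credal set is a nonempty compact convex subset of $\Delta$. The set $\Delta$ itself is called vacuous.

Let $H$ be the affine hull of $\Delta$, let $H_0=\{y:\sum_i y_i=0\}$, and let $\Pi$ be the orthogonal projection onto $H_0$. Volume, perimeter and boundaries are taken relative to $H$, or to a hyperplane parallel to it. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $H_0$, and $d_H$ for the Hausdorff distance. The inradius and circumradius of $\Delta$ are
$$\varrho=\frac1{\sqrt{d(d-1)}},\qquad R=\sqrt{\frac{d-1}{d}}.$$

**Definition 2 (Boundary layer).** For compact $\mathcal P\subset\Delta$, put $\mathcal P_{-\epsilon}=\{p:p+\epsilon B\subset\mathcal P\}$. The boundary layer of width $\epsilon$ is $\mathcal P\setminus\mathcal P_{-\epsilon}$. The largest possible fraction of volume outside this layer is
$$\Gamma_d(\epsilon)=\sup\left\{\frac{\operatorname{Vol}(\mathcal P_{-\epsilon})}{\operatorname{Vol}(\mathcal P)}:\ \mathcal P\subset\Delta\text{ compact},\ \operatorname{Vol}(\mathcal P)>0\right\}.$$

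For $\epsilon\le\varrho$, the set $\Delta_{-\epsilon}$ is a translate of $(1-\epsilon/\varrho)\Delta$. In particular, $\Gamma_d(\epsilon)=0$ for $\epsilon\ge\varrho$. The Cheeger constant of the simplex is
$$h_d=\inf\{\operatorname{Per}(E)/\operatorname{Vol}(E):\ E\subset\Delta\text{ measurable},\ \operatorname{Vol}(E)>0\}.$$

## 3 Volume as a Measure of Credal Uncertainty

Theorem 1 of Sale et al. [2023] concerns sets $\mathcal Q\subsetneq\mathcal P$ with $d_H(\mathcal P,\mathcal Q)=\epsilon$. It assumes that $\mathcal P$ holds at least as many disjoint balls of radius $r$ as $\mathcal Q'=\mathcal P\setminus\mathcal Q$ holds of radius $r-\epsilon$. Its conclusion is
$$\frac{\operatorname{Vol}(\mathcal P)-\operatorname{Vol}(\mathcal Q')}{\operatorname{Vol}(\mathcal P)}\ge1-\Big(1-\frac\epsilon r\Big)^d.\tag{1}$$
The authors interpret the left side as the fraction of volume near the boundary. As printed, however, it is the fraction in $\mathcal Q$, and the hypotheses do not suffice for either reading.

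**Example 1.** Let $\mathcal P$ be a ball of radius $r$ in $H$, and let $\epsilon=r/2$. If $\mathcal Q$ is the concentric ball of radius $r/2$, then $\mathcal Q'$ contains no ball of radius $r-\epsilon$, so the hypotheses hold. The left side of (1) is $2^{1-d}$, which is less than $1-2^{-d}$. If instead $\mathcal Q'$ is a cap of height $r/2$, the hypotheses hold again and $\operatorname{Vol}(\mathcal Q')<\operatorname{Vol}(\mathcal P)/2$. So (1) also fails with $\mathcal Q$ and $\mathcal Q'$ exchanged.

We therefore treat the two conclusions drawn from (1) separately. Later work on credal uncertainty has developed alternatives to the volume, such as the maximum mean imprecision [Chau et al., 2025] and the diameter [González-García et al., 2026]. We know of no sharp version of (1) in that literature.

Convex geometry gives a baseline. The Brunn–Minkowski inequality and Stirling's formula imply $h_d\ge(\sqrt{2\pi/e}-o(1))d^{3/2}$, where $\sqrt{2\pi/e}=1.520\ldots$. The simplex and its inscribed ball only give $h_d\le(d-1)/\varrho\sim d^2$. We are not aware of an earlier determination of even the leading constant of $h_d$.

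Several of our tools have precedents.

- Kindler et al. [2008] and Alon and Klartag [2009] use level sets of a squared eigenfunction to find subsets of the cube with small ratio of perimeter to volume. Naor [2024] studies the order of this ratio in other convex bodies.
- Bounding a Cheeger constant from below by a vector field is classical; see Grieser [2006].
- Cheeger's inequality is known to become asymptotically sharp in high dimensions [Ftouhi, 2021, Briani et al., 2023]. Ercan [2026] uses vector fields to prove such a statement on large Cartesian products, and our Lemma 1 is in the same spirit.
- The squared Airy function is known to minimize Fisher information on a half-line under a mean constraint; see Kostal et al. [2013].

The simplex is not a product, and the second term of $h_d$ comes from a thin region along its facets, where the eigenfunction has to be replaced. The analysis of that region is the main part of our proof.

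## 4 Geometry of the Boundary Layer

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and put $\kappa=4(a/3)^{3/2}$.

### 4.1 Optimal concentration near the boundary

Our main result is the following.

**Theorem 1.** *Let $r_d=d/h_d$.*

*(i) For every $d\ge2$, every compact $\mathcal P\subset\Delta$ of positive volume and every $0<\epsilon\le r_d$,*
$$\frac{\operatorname{Vol}(\mathcal P)-\operatorname{Vol}(\mathcal P_{-\epsilon})}{\operatorname{Vol}(\mathcal P)}\ge1-\Big(1-\frac\epsilon{r_d}\Big)^d.\tag{2}$$
*No smaller radius has this property, even for credal sets only. Moreover, for $0<\epsilon<\varrho$,*
$$\exp\Big(-\frac{h_d\,\epsilon}{1-\epsilon/\varrho}\Big)\le\Gamma_d(\epsilon)\le\Big(1-\frac\epsilon\varrho\Big)^{h_d\varrho}.\tag{3}$$

*(ii) As $d\to\infty$,*
$$\frac1{r_d}=\frac{h_d}{d}=\kappa\sqrt d-1-\frac\pi2+o(1).\tag{4}$$

*(iii) If $\epsilon=\epsilon_d\in(0,\varrho)$ and $\sqrt d\,(1-\epsilon/\varrho)\to\infty$, then*
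$$\log\Gamma_d(\epsilon)=-(\kappa+o(1))\,\frac{d^{3/2}\epsilon}{1-\epsilon/\varrho}.\tag{5}$$

*Both (3) and (5) remain true if the supremum defining $\Gamma_d$ is restricted to credal sets.*

Concentration therefore sets in at width $d^{-3/2}$: for each fixed $x>0$, we have $\Gamma_d(xd^{-3/2})\to e^{-\kappa x}$.

**Example 2.** Suppose an agent guards against misspecification by replacing a credal set $\mathcal Q\subset\Delta_{-\epsilon}$ of positive volume with $\mathcal P=\mathcal Q+\epsilon B$. Then $d_H(\mathcal P,\mathcal Q)=\epsilon$ and $\mathcal P_{-\epsilon}=\mathcal Q$. Take $\epsilon=\varrho/2$, so that no label probability moves by more than $1/(2d)$. Whatever $\mathcal Q$ is, the reported EU grows by a factor of at least $e^{(\kappa+o(1))\sqrt d}$, and some credal sets attain this rate. For $\mathcal Q=\Delta_{-\epsilon}$ the factor is $2^{d-1}$.

Perturbations of distributions are also commonly measured in total variation, whose unit ball in $H_0$ is $\Delta-\Delta$. Define $\Gamma_d^{\rm TV}$ as in Definition 2, with this ball in place of $B$.

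**Proposition 1.** *If $\epsilon=\epsilon_d>0$ and $\limsup d\epsilon<1$, then*
$$\log\Gamma_d^{\rm TV}(\epsilon)=-(1+o(1))\,\frac{\epsilon\,d\log d}{1-d\epsilon}.$$
*The same holds if the supremum is restricted to credal sets.*

### 4.2 Exact lack of robustness in the Hausdorff distance

Removing a boundary layer of width $\epsilon$ can move a sharp corner by much more than $\epsilon$. So it is a different question how much volume a given credal set can lose when it is replaced by a credal subset within Hausdorff distance $\epsilon$. Let $s_*=0.368\ldots$ be the root in $(0,1/2)$ of
$$\log\frac{1-2s}{1-s}+\frac{3s}{2(1-s)}=0.\tag{6}$$

**Theorem 2.** *For every $d\ge2$ and $0<\epsilon\le s_*R$,*
$$\min_{\mathcal P}\ \max_{\mathcal Q\subset\mathcal P,\ d_H(\mathcal P,\mathcal Q)\le\epsilon}\frac{\operatorname{Vol}(\mathcal P)-\operatorname{Vol}(\mathcal Q)}{\operatorname{Vol}(\mathcal P)}=1-\Big(1-\frac\epsilon R\Big)^{d-1},\tag{7}$$
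*where $\mathcal P,\mathcal Q$ are credal sets and $\operatorname{Vol}(\mathcal P)>0$. The vacuous set is the only minimizer.*

*For each fixed $s\in(s_*,1/2)$ and all large even $d$, the vacuous set can lose strictly more than the right side of (7) at $\epsilon=sR$.*

The lower bound in (7) follows by shrinking $\mathcal P$. The upper bound is a determinant inequality for stochastic matrices whose columns are close to those of the identity in Euclidean norm. Brent et al. [2014] give related inequalities under entrywise bounds.

## 5 Conclusion

The objections of Sale et al. [2023] apply to every credal set of positive volume, at scales that we have identified. The volume lies in a boundary layer of width $O(d^{-3/2})$, or $O(1/(d\log d))$ in total variation. A Hausdorff perturbation of order $1/d$ can remove a constant fraction of it. For each of these statements we have found the optimal constant.

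We give no rate for the $o(1)$ term in (4). We also leave open the asymptotics of $\Gamma_d$ in the window $1-\epsilon/\varrho=O(d^{-1/2})$, and the minimax loss for $\epsilon>s_*R$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1(i)

Let $u(p)=\operatorname{dist}(p,H\setminus\mathcal P)$. Then $\mathcal P_{-t}=\{u\ge t\}$ for $t>0$, and $|\nabla u|=1$ almost everywhere on $\{u>0\}$. By the coarea formula,
$$F(t):=\operatorname{Vol}(\mathcal P_{-t})=\int_t^\infty\operatorname{Per}(\mathcal P_{-s})\,ds.$$
Since $\mathcal P_{-t}\subset\Delta_{-t}$, for almost every $t\in(0,\varrho)$ we have
$$-F'(t)\ge\frac{h_d\,F(t)}{1-t/\varrho}.$$
Integrating, with $F(0+)\le\operatorname{Vol}(\mathcal P)$, gives the upper bound in (3). From $h_d\le(d-1)/\varrho$ we get $\varrho<r_d$. So the differential inequality also holds with $r_d$ in place of $\varrho$, which gives (2) for $\epsilon<\varrho$. For $\epsilon\ge\varrho$ the left side of (2) equals $1$.

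For the lower bound, (B1) gives a convex body $K\subset\Delta_{-\epsilon}$ with $\operatorname{Per}(K)/\operatorname{Vol}(K)=h_d/(1-\epsilon/\varrho)$. The credal set $\mathcal P=K+\epsilon B$ satisfies $\mathcal P_{-\epsilon}\supset K$, so (B2) gives the lower bound in (3).

As $\epsilon\to0$, this bound is $1-d\epsilon/r_d+O(\epsilon^2)$. If $r<r_d$, it exceeds $(1-\epsilon/r)^d$ for small $\epsilon$. ∎

### A.2 Two profiles and two lemmas

From now on, $\lambda=a/3$ and $A=\sqrt{\lambda d}$, so that $\kappa\sqrt d=4\lambda A$.

**The Airy profile.** Let $\psi$ be the positive multiple of $\operatorname{Ai}(t-a)$ with $\int_0^\infty\psi^2=1$. It satisfies $\psi''=(t-a)\psi$ and $\psi(0)=0$, so $\int\psi'^2=\int(a-t)\psi^2$. Also,
$$\big(\psi'^2-(t-a)\psi^2\big)'=-\psi^2.$$
Integrating this against $1$ and against $t$ gives $\psi'(0)=1$ and $\int t\psi^2=2\int\psi'^2$. Hence, with $w=-\psi'/\psi$,
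$$w'=w^2+a-t,\qquad\int_0^\infty w^2\psi^2=\lambda,\qquad\int_0^\infty t\psi^2=2\lambda.\tag{8}$$

Write $w(t)=-1/t+k(t)$. Since $\psi(t)=t+O(t^3)$ is analytic, $k$ is smooth on $[0,\infty)$. By (8) and (B4), $k'$ is bounded. The function $t\psi'-\psi$ has derivative $t(t-a)\psi$ and vanishes at $0$ and at infinity, so it is nonpositive. Thus
$$k\ge0,\qquad k'=k^2-2k/t+a-t.\tag{9}$$

For each $\eta\in(0,1)$, multiplying $w^2$ by a cutoff gives a smooth function $\phi$, compactly supported in $(0,\infty)$, with
$$0\le\phi\le w^2,\qquad\bar\phi:=\int_0^\infty\phi\psi^2\ge(1-\eta/4)\lambda.\tag{10}$$

**The profile near a facet.** For $0\le\gamma\le1/10$ and $z\ge0$, define
$$D_\gamma(z)=2(1+z)\big(\sqrt{1+z}-1\big)+3\min(z,\gamma)^2.$$
The function $D_\gamma(z)-z$ is nonnegative and nondecreasing, and it is $O(z^2)$ near $0$. Put
$$y_\gamma(b)=\frac1b+\int_0^b\Big(\frac1{s^2}-\frac1{D_\gamma(s^2)}\Big)ds,\qquad\sigma_\gamma=y_\gamma(\infty).$$
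Then $y_\gamma'(b)=-1/D_\gamma(b^2)$. The inverse function $b_\gamma:(\sigma_\gamma,\infty)\to(0,\infty)$ satisfies
$$-b_\gamma'=D_\gamma(b_\gamma^2),\qquad b_\gamma(y)\ge\frac1y,\qquad b_\gamma(y)=\frac1y+O(y^{-3})\ \text{ as }y\to\infty.\tag{11}$$

For $\gamma=0$ we have $y_0(\tan\vartheta)=\frac12(\cot(\vartheta/2)+\vartheta)$. Indeed, both sides have derivative $-\cos\vartheta/(2-2\cos\vartheta)$, and their difference tends to $0$ with $\vartheta$. By dominated convergence,
$$\lim_{\gamma\to0}2\sigma_\gamma=2\sigma_0=1+\pi/2.\tag{12}$$

**Vector fields.** For $0<\delta<2\lambda$, let
$$\Sigma_\delta=\Big\{t\in[\delta,\infty)^d:\ \sum_it_i=2\lambda d\Big\}.$$
This is a translate of $d(2\lambda-\delta)\Delta$, and $\sum_i(a-t_i)=A^2$ on it. Divergences are taken within its affine hull.

Let $\xi:\Sigma_\delta\to H_0$ be $C^1$ with $|\xi|\le1$. The divergence theorem, applied to the minimizer in (B1), gives
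$$h_d/d\ge(2\lambda-\delta)\min_{\Sigma_\delta}\operatorname{div}\xi.\tag{13}$$

**Lemma 1.** *Let $g\in C^1[\delta,\infty)$ with $|g'|\le L$. Put $G=(g(t_i))_{i\le d}$ and $\xi=2A\,\Pi G/(A^2+|G|^2)$. Then $|\xi|\le1$, and the Jacobian of $\xi$ has operator norm at most $2L/A$. At every point where $\sum_i(g'-g^2)(t_i)\ge A^2$,*
$$\operatorname{div}\xi\ge2A-(2\lambda+L)/A.$$

*Proof.* The map $G\mapsto2AG/(A^2+|G|^2)$ takes values in the unit ball. Its Jacobian is
$$\frac{2A}{A^2+|G|^2}\Big(\mathrm{Id}-\frac{2GG^\top}{A^2+|G|^2}\Big),$$
which has norm at most $2/A$. This proves the first two claims. Next,
$$\operatorname{div}\xi=\frac{2A(1-1/d)\sum_ig'(t_i)}{A^2+|G|^2}-\frac{4A\sum_i(\Pi G)_iG_i\,g'(t_i)}{(A^2+|G|^2)^2}.$$
Under the hypothesis, the first fraction is at least $2A(1-1/d)=2A-2\lambda/A$. The second is at most $4AL|G|^2/(A^2+|G|^2)^2\le L/A$. ∎

The next lemma will handle any number of coordinates that are simultaneously close to their facets.

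**Lemma 2.** *Let $0<\gamma\le1/10$ and $Z>0$. There are $\eta\in(0,1/2)$ and $c>0$ such that, for every finite family $z_i\in[0,Z]$ and every $N\ge1-\eta+\sum_iz_i$,*
$$(\sqrt N-1)^2+\sum_i\Big[\Big(1-\frac{z_i}N\Big)D_\gamma(z_i)-z_i\Big]\ge c\sum_iz_i^2.$$

*Proof.* Define $\eta$ by $\eta\,(1+2ZD_\gamma(Z))=\gamma^2/(1+Z)$. Then $N\ge1/2$. If $z_i\le\gamma$, the $i$-th bracket is at least
$$(1-2z_i)(z_i+3z_i^2)-z_i\ge\tfrac25z_i^2.$$

Let $J=\{i:z_i>\gamma\}$, which we may assume nonempty, and let $N'=N+\eta$. For $i\in J$ we have $1-z_i/N'\ge1/(1+z_i)$, so
$$\Big(1-\frac{z_i}{N'}\Big)D_\gamma(z_i)-z_i\ge-\big(\sqrt{1+z_i}-1\big)^2+\frac{3\gamma^2}{1+Z}.$$
The function $(\sqrt{1+z}-1)^2$ is convex and increasing, and it vanishes at $0$. Hence
$$\sum_{i\in J}(\sqrt{1+z_i}-1)^2\le(\sqrt{N'}-1)^2.$$
With $N'$ in place of $N$, the square and the brackets indexed by $J$ therefore sum to at least $3\gamma^2|J|/(1+Z)$.

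Returning to $N$ changes the square by at most $\eta$, and each bracket by at most $2\eta ZD_\gamma(Z)$. What remains is at least
$$\frac{2\gamma^2|J|}{1+Z}\ge\frac{2\gamma^2}{(1+Z)Z^2}\sum_{i\in J}z_i^2.\qquad∎$$

### A.3 Proof of Theorem 1(ii): lower bound

Fix $\gamma\in(0,1/10]$, and put $\sigma=\sigma_\gamma+\gamma$ and $Z=b_\gamma(\sigma)^2$. Take $\eta,c$ from Lemma 2 and $\phi$ from (10). Fix $\theta>0$ so small that $\phi=0$ and $w<0$ on $(0,\theta]$. These choices do not depend on $d$, and neither do the constants $C$ below.

Let $d$ be large and put
$$\delta=\frac\sigma A,\qquad\Phi(t)=\frac1{\lambda d}\sum_i\phi(t_i).$$
We construct fields with divergence at least $2A-C/A$ on two overlapping parts of $\Sigma_\delta$, and then glue them.

**Step 1: the modified profile.** On $[\delta,\infty)$ define $\beta(t)=Ab_\gamma(At)$ and $v=k-\beta$. By (9) and (11),
$$v'=v^2+a-t+2k\Big(\beta-\frac1t\Big)+A^2\Big[D_\gamma\Big(\frac{\beta^2}{A^2}\Big)-\frac{\beta^2}{A^2}\Big].$$
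The last two terms are nonnegative. On $[\delta,\theta]$ we have $0\le k\le1/t\le\beta$, and so $v^2\le\beta^2\le ZA^2$ there. On all of $[\delta,\infty)$ we have $\beta\le C/t$ and $|v'|\le C+C\beta^2$. Consequently,
$$\begin{aligned}
&v'\ge v^2+a-t,&&|v'|\le C,&&\text{for }t>\theta,\\
&v'\ge A^2D_\gamma(v^2/A^2)+a-t,\quad&&|v'|\le C(1+v^2),\quad&&\text{for }\delta\le t\le\theta.
\end{aligned}\tag{14}$$
By (11), $v\to w$ uniformly on the support of $\phi$. So $v^2\ge\phi-\eta\lambda/4$ on $[\delta,\infty)$ for large $d$.

**Step 2: the region $\Phi\ge1-3\eta/4$.** Write $v_i=v(t_i)$, $v_i'=v'(t_i)$, $V=(v_i)_i$, $V'=(v_i')_i$ and $\bar v=\frac1d\sum_iv_i$. Let
$$I=\{i:t_i\le\theta\},\qquad z_i=v_i^2/A^2\ \ (i\in I),\qquad N=|V|^2/A^2.$$
In this region,
$$\sum_{i\notin I}v_i^2\ge A^2(\Phi-\eta/4)\ge(1-\eta)A^2.$$
So Lemma 2 applies to $N$ and $(z_i)_{i\in I}$. The field $\xi^1=\Pi V/|V|$ has norm at most $1$, and
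$$|V|\operatorname{div}\xi^1=\sum_iv_i'\Big(1-\frac{v_i^2}{|V|^2}\Big)-\frac1d\sum_iv_i'+\frac{\bar v\sum_iv_iv_i'}{|V|^2}.\tag{15}$$

The weights $v_i^2/|V|^2$ sum to $1$. By (14), the first sum in (15) is therefore at least
$$\begin{aligned}
&\sum_{i\notin I}v_i^2+\sum_i(a-t_i)+A^2\sum_{i\in I}\Big(1-\frac{z_i}N\Big)D_\gamma(z_i)-C\\
&\quad=2A|V|+A^2\Big\{(\sqrt N-1)^2+\sum_{i\in I}\Big[\Big(1-\frac{z_i}N\Big)D_\gamma(z_i)-z_i\Big]\Big\}-C\\
&\quad\ge2A|V|+cA^2\sum_{i\in I}z_i^2-C.
\end{aligned}$$

By Cauchy–Schwarz, each of the other two terms in (15) has absolute value at most $|V'|/\sqrt d$. From (14) we get $|V'|^2\le C(d+A^4\sum_Iz_i^2)$. Hence
$$\frac{2|V'|}{\sqrt d}\le C\Big(1+A^2\sum_{i\in I}z_i^2\Big)^{1/2}\le cA^2\sum_{i\in I}z_i^2+C'.$$
Since $|V|\ge A/\sqrt2$, we conclude that $\operatorname{div}\xi^1\ge2A-C/A$.

**Step 3: the region $\Phi\le1-\eta/2$.** Define
$$q(t)=\psi(t)^{-2}\int_0^t(\bar\phi-\phi)\psi^2,\qquad\text{so that}\qquad q'=2wq+\bar\phi-\phi.$$
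Near $0$ we have $q=O(t)$. For large $t$ we have $q=-\bar\phi\,\psi^{-2}\int_t^\infty\psi^2=O(t^{-1/2})$, because $w\ge\sqrt t/2$ on $[t,\infty)$. Thus $q$ and $q'$ are bounded.

For $\mu\in(0,1]$, let $g(t)=w(t+\mu^2)+\mu q(t+\mu^2)$. This function has bounded derivative on $[0,\infty)$. By (8),
$$(w+\mu q)'-(w+\mu q)^2=a-t+\mu(\bar\phi-\phi)-\mu^2q^2.$$
Since $\phi$ is Lipschitz, there is $C_0$ independent of $\mu$ such that
$$g'-g^2\ge a-t+\mu(\bar\phi-\phi(t))-C_0\mu^2.$$
Fix $\mu$ with $C_0\mu\le\eta\lambda/4$. In the present region, (10) gives $\sum_i(\bar\phi-\phi(t_i))\ge\eta\lambda d/4$. Hence $\sum_i(g'-g^2)(t_i)\ge A^2$, and Lemma 1 gives a field $\xi^2$ with $|\xi^2|\le1$ and $\operatorname{div}\xi^2\ge2A-C/A$ there.

**Step 4: gluing.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1-2\eta/3$ and $1$ above $1-\eta/2$. Set
$$\xi=\chi(\Phi)\,\xi^1+(1-\chi(\Phi))\,\xi^2.$$
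This field is $C^1$ on $\Sigma_\delta$ and has norm at most $1$. Differentiating the cutoff adds $\chi'(\Phi)\langle\nabla\Phi,\xi^1-\xi^2\rangle$ to the divergence. This term is $O(1/A)$ because $|\nabla\Phi|\le C/\sqrt d$. By (13),
$$\frac{h_d}d\ge\Big(2\lambda-\frac\sigma A\Big)\Big(2A-\frac CA\Big)=\kappa\sqrt d-2\sigma_\gamma-2\gamma+O(1/A).$$
Let $d\to\infty$ and then $\gamma\to0$. By (12), $\liminf\,(h_d/d-\kappa\sqrt d)\ge-1-\pi/2$. ∎

### A.4 Proof of Theorem 1(ii): upper bound

We state the next lemma for both metrics. Let $B_*$ be either $B$ or $\Delta-\Delta$, and put $\|u\|_*=\max_{y\in B_*}\langle u,y\rangle$ for $u\in\mathbb R^d$. This equals $|\Pi u|$ in the first case and $\max_iu_i-\min_iu_i$ in the second. Let $\operatorname{Per}_*$ be the perimeter weighted by $\|\nu\|_*$, where $\nu$ is the unit normal.

**Lemma 3.** *Let $f$ be a positive, absolutely continuous probability density on $[\delta,\infty)$, with $f'\in L^1$ and finite mean $m$. Let $T_1,\dots,T_d$ be independent with density $f$, and let $\ell=(f'(T_i)/f(T_i))_i$. Suppose that $h\ge0$ and $\operatorname{Per}_*(E)\ge h\operatorname{Vol}(E)$ for all measurable $E\subset\Delta$. Then*
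$$h\le d(m-\delta)\big(\mathbb E\|\ell\|_*+d\,f(\delta)\big).$$
*If $f$ is log-concave, the hypothesis is needed only for convex $E$.*

*Proof.* Let $F(t)=\prod_if(t_i)$. The slice $S_s=\{t\in[\delta,\infty)^d:\sum_i(t_i-\delta)=s\}$ is a translate of $s\Delta$. Apply the hypothesis to the superlevel sets of $F$ in $S_s$, which are convex when $f$ is log-concave. By (B3), for almost every $s$,
$$\frac hs\int_{S_s}F\le\int_{S_s}\|\nabla F\|_*+\int_{\partial S_s}F\,\|\nu\|_*.$$

Integrate against $ds/\sqrt d$. The left side becomes $h\,\mathbb E[1/\sum_i(T_i-\delta)]$, which is at least $h/(d(m-\delta))$ by Jensen's inequality. The first term on the right becomes $\mathbb E\|\ell\|_*$.

On the facet $t_i=\delta$ we have $\|\nu\|_*=\|e_i\|_*\sqrt{d/(d-1)}$, and the slices of that facet are spaced by $ds/\sqrt{d-1}$. So the facet contributes $\|e_i\|_*f(\delta)\le f(\delta)$. ∎

**The test density.** Fix $M>\sigma_0$, and now put $\delta=\sigma_0/A$ and $\theta=M/A$. Implied constants may depend on $M$. On $[\delta,\theta]$, let $\vartheta(t)=\arctan b_0(At)$, with $\vartheta(\delta)=\pi/2$. By (11), $-\vartheta'=2A(1-\cos\vartheta)/\cos\vartheta$. Define
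$$f_0(t)=\begin{cases}\psi(\theta)^2\,\dfrac{1-\cos\vartheta(\theta)}{1-\cos\vartheta(t)},&\delta\le t\le\theta,\\[2mm]\psi(t)^2,&t>\theta.\end{cases}$$
On $(\delta,\theta)$ we have $f_0'/f_0=2A\tan\vartheta$ and $(f_0\sin\vartheta)'=2A(\sec\vartheta-1)f_0$. Therefore
$$f_0(\delta)+\int_\delta^\theta2A(\sec\vartheta-1)f_0=\psi(\theta)^2\sin\vartheta(\theta)\le\psi(\theta)^2b_0(M).\tag{16}$$
On this interval $f_0\le\psi(\theta)^2=O(A^{-2})$. Hence $\int f_0=1+O(A^{-3})$, and the density $f=f_0/\int f_0$ has mean $m=2\lambda+O(A^{-3})$.

Put $Y_i=|\ell_i|/2$ and $U=\sum_iY_i^2\mathbf 1\{T_i>\theta\}$. Let $U_i$ be this sum without its $i$-th term. Since $z\mapsto\sqrt{U+z}-\sqrt U$ is subadditive,
$$|\ell|\le2\sqrt U+2\sum_i\mathbf 1\{T_i\le\theta\}\Big(\sqrt{U_i+Y_i^2}-\sqrt{U_i}\Big).\tag{17}$$

**The first term of (17).** By (8) and $\psi'(t)=1+O(t^2)$, we have $\mathbb EU=d(\lambda-\theta+O(A^{-3}))$. Thus
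$$2\,\mathbb E\sqrt U\le A+\frac{\mathbb EU}A=2A-\frac M\lambda+o(1).\tag{18}$$

**The second term of (17).** Fix $\eta\in(0,1)$ and take $\phi$ as in (10). For large $d$ we have $U_i\ge\sum_{j\ne i}\phi(T_j)$. Since $\phi$ is bounded, Chebyshev's inequality gives $\Pr(U_i<(1-\eta)A^2)\to0$.

On this exceptional event, bound the difference of square roots by $Y_i$. The variable $U_i$ is independent of $T_i$, and
$$2d\,\mathbb E\big[Y_i\mathbf 1\{T_i\le\theta\}\big]=d\,(f(\theta)-f(\delta))=O(1).$$
So the exceptional events contribute $o(1)$ in total. Outside them, when $T_i\le\theta$,
$$\sqrt{U_i+Y_i^2}-\sqrt{U_i}=\frac{Y_i^2}{\sqrt{U_i+Y_i^2}+\sqrt{U_i}}\le\frac{\sqrt{A^2+Y_i^2}-A}{\sqrt{1-\eta}}=\frac{A(\sec\vartheta(T_i)-1)}{\sqrt{1-\eta}}.$$

Combine this with (16), (18) and $d\psi(\theta)^2\to M^2/\lambda$. Since $\eta$ is arbitrary,
$$\mathbb E|\ell|+d\,f(\delta)\le2A+\frac{M^2b_0(M)-M}\lambda+o(1).$$
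Lemma 3 now gives
$$\frac{h_d}d\le\kappa\sqrt d-2\sigma_0+2\big(M^2b_0(M)-M\big)+o(1).$$
By (11), $M^2b_0(M)-M\to0$ as $M\to\infty$. Together with (12) and Section A.3, this proves (4). ∎

### A.5 Proof of Theorem 1(iii)

The lower bound on $\Gamma_d$ follows from (3) and (4), and it is realized by credal sets.

For the upper bound, fix $\delta\in(0,\lambda)$. Apply Lemma 1 with $g=w$ and $L=\sup_{t\ge\delta}|w'(t)|$. By (8), the resulting field satisfies $\operatorname{div}\xi\ge2A-O(1/A)$ on all of $\Sigma_\delta$.

Apply to $\mathcal P$ the dilation and translation that take $\Delta_{-\epsilon}$ onto $\Sigma_\delta$. Let $\widetilde{\mathcal P}$ be the image of $\mathcal P$, and $K\subset\Sigma_\delta$ the image of $\mathcal P_{-\epsilon}$. Then $K+\tau B\subset\widetilde{\mathcal P}$, where
$$\tau=\frac{d(2\lambda-\delta)\epsilon}{1-\epsilon/\varrho}=o(\sqrt d).$$
For large $d$, the field $\tau\xi$ is $\frac12$-Lipschitz. So $t\mapsto t+\tau\xi(t)$ maps $K$ injectively into $\widetilde{\mathcal P}$.

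For an operator $X$ on $H_0$ with $\|X\|\le1/2$, the logarithmic series gives $\log\det(\mathrm{Id}+X)\ge\operatorname{tr}X-d\|X\|^2$. The logarithm of the Jacobian determinant of our map is therefore at least
$$\tau\big(2A-O(1/A)\big)-4L^2\tau^2/\lambda=(1-o(1))\,2A\tau.$$
By the change of variables formula,
$$\log\Gamma_d(\epsilon)\le-(1-o(1))\,2\sqrt\lambda\,(2\lambda-\delta)\,\frac{d^{3/2}\epsilon}{1-\epsilon/\varrho}.$$
Letting $\delta\to0$ proves (5). ∎

### A.6 Proof of Proposition 1

Here $B_*=\Delta-\Delta$. The corresponding set $\Delta_{-\epsilon}=\{p\in\Delta:\min_ip_i\ge\epsilon\}$ is a translate of $(1-d\epsilon)\Delta$. Put $L=\log d$ and $\tau=\epsilon/(1-d\epsilon)=O(1/d)$.

For the upper bound, let $\beta=L-2\log L$, and define on $\Delta$
$$\omega_i(p)=\frac{e^{-\beta dp_i}}{\sum_je^{-\beta dp_j}},\qquad\xi(p)=\frac1d\mathbf 1-\omega(p)\in B_*.$$
By Jensen's inequality the denominator is at least $de^{-\beta}$, so $\omega_i\le L^{-2}$.

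The Jacobian of $\xi$ is $\beta d(\operatorname{diag}\omega-\omega\omega^\top)$. It is positive semidefinite and annihilates $\mathbf 1$. Its norm is at most $d/L$, and its trace is at least $\beta d(1-L^{-2})$. Hence $p\mapsto p+\tau\xi(p)$ is injective, with Jacobian determinant at least $\exp((1-o(1))\tau dL)$. Rescaling $\Delta_{-\epsilon}$ to $\Delta$ and changing variables as in Section A.5 gives the upper bound.

For the lower bound, use Lemma 3 with $\delta=0$ and the log-concave density
$$f(t)\propto\min\big(e^{L(t-1)},\,e^{-\sqrt L(t-1)}\big).$$
Here $m\le1+L^{-1/2}$, $d\,f(0)\le\sqrt L$ and $\|\ell\|_*\le L+\sqrt L$. So $\Delta_{-\epsilon}$ contains a convex body $K$ with
$$\frac{\operatorname{Per}_*(K)}{\operatorname{Vol}(K)}\le(1+o(1))\frac{dL}{1-d\epsilon}.$$
Applying (B2) to the credal set $K+\epsilon B_*$ finishes the proof. ∎

### A.7 Proof of Theorem 2

Write $s=\epsilon/R$.

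**Every credal set can lose the stated fraction.** The smallest ball containing $\mathcal P$ has radius $R_{\mathcal P}\le R$. Its center is a convex combination of the points where it touches $\mathcal P$, so the center lies in $\mathcal P$. Shrink $\mathcal P$ about this center by the factor $\max(0,1-\epsilon/R_{\mathcal P})$. The result is a credal subset within Hausdorff distance $\epsilon$, of relative volume at most $(1-s)^{d-1}$.

This inequality is strict unless $R_{\mathcal P}=R$. In that case the smallest ball, being unique, is the circumball of $\Delta$. The contact points are then vertices of $\Delta$ whose convex hull contains the barycenter, which forces $\mathcal P=\Delta$.

**The vacuous set loses no more.** If $d_H(\Delta,\mathcal Q)\le\epsilon$, choose $q_i\in\mathcal Q$ with $|q_i-e_i|\le\epsilon$. Let $W$ be the matrix with columns $q_i$. Then $W\Delta\subset\mathcal Q$. Since $\mathbf 1^\top W=\mathbf 1^\top$, we have $\operatorname{Vol}(W\Delta)=|\det W|\operatorname{Vol}(\Delta)$.

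Let $0,\mu_1,\dots,\mu_{d-1}$ be the eigenvalues of $\mathrm{Id}-W$. By (B5),
$$\sum_j|\mu_j|^2\le d\epsilon^2=(d-1)s^2.$$
The $i$-th column of $\mathrm{Id}-W$ has $\ell_1$-norm $2(1-W_{ii})\le2\epsilon\le2s$. Hence $|\mu_j|\le2s<1$.

Consider
$$g(x)=\log(1-x)+\frac{x^2}{2s(1-s)}.$$
Its derivative has the sign of $x(1-x)-s(1-s)$, so its minimum on $[0,2s]$ is attained at $s$ or at $2s$. The difference $g(2s)-g(s)$ is the left side of (6). In terms of $y=s/(1-s)$ it equals $\log(1-y)+3y/2$, which is strictly concave and vanishes at $0$ with positive slope. So it is nonnegative exactly when $s\le s_*$. In that range $g(|\mu_j|)\ge g(s)$ for all $j$, and
$$\log|\det W|\ge\sum_j\log(1-|\mu_j|)\ge(d-1)g(s)-\frac{\sum_j|\mu_j|^2}{2s(1-s)}\ge(d-1)\log(1-s).$$
This proves (7) and the uniqueness of the minimizer.

**Failure beyond $s_*$.** Let $d$ be even and split the labels into two halves. Put
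$$q_i=(1-t)e_i+tu_i,\qquad t=s\sqrt{\frac{d-1}{d+2}},$$
where $u_i$ is uniform on the half that does not contain $i$. Then $|q_i-e_i|=sR$, so $d_H(\Delta,W\Delta)\le\epsilon$. Moreover, $\det W=(1-t)^{d-2}(1-2t)$.

Since $t=s-3s/(2d)+O(d^{-2})$, the quantity $\log\big(\det W/(1-s)^{d-1}\big)$ converges to the left side of (6). This limit is negative for $s\in(s_*,1/2)$. ∎

## Appendix B. Results from Geometry and Analysis

**(B1) Cheeger sets** [Alter and Caselles, 2009]. In a convex body, the infimum of $\operatorname{Per}(E)/\operatorname{Vol}(E)$ over subsets of positive volume is attained by a convex set.

**(B2) Growth of parallel bodies** [Schneider, 2014, Chapters 5 and 7]. For convex bodies $K$ and $B_*$, the function $t\mapsto\log\operatorname{Vol}(K+tB_*)$ is concave by the Brunn–Minkowski inequality. Its right derivative at $0$ is $\operatorname{Per}_*(K)/\operatorname{Vol}(K)$. Hence, for $t\ge0$,
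$$\operatorname{Vol}(K+tB_*)\le\operatorname{Vol}(K)\exp\big(t\operatorname{Per}_*(K)/\operatorname{Vol}(K)\big).$$

**(B3) Coarea formula.** If $F\ge0$ is continuous on a convex polytope $S$ and of class $W^{1,1}$ in its interior, then
$$\int_0^\infty\operatorname{Per}_*(\{x\in S:F(x)>y\})\,dy=\int_S\|\nabla F\|_*+\int_{\partial S}F\,\|\nu\|_*.$$

**(B4) The Airy function** [Olver et al., 2010, Chapter 9]. The function $\operatorname{Ai}$ solves $\operatorname{Ai}''(x)=x\operatorname{Ai}(x)$ and is positive on $(-a,\infty)$. As $x\to\infty$, it satisfies $-\operatorname{Ai}'(x)/\operatorname{Ai}(x)=\sqrt x+O(1/x)$. In particular, $\operatorname{Ai}$ and $\operatorname{Ai}'$ decay faster than any exponential.

**(B5) Schur's inequality.** The eigenvalues $\mu_j$ of a square matrix $X$ satisfy $\sum_j|\mu_j|^2\le\sum_{i,j}|X_{ij}|^2$.
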